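# POLYNOMIAL PIVOT BOUNDS FOR CONVEX PROGRAMS ON RANDOM GRIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid linearization replaces a convex program by a linear program with one column per grid point. We show that a random grid and a parametric pricing rule give the primal simplex method a polynomial pivot bound on this program. Consider a feasible problem with a linear objective, arbitrary convex bodies of total dimension $d$ as blocks, and $m\le d$ linear linking equations. With probability at least 9/10, $O(d^6\log(d/\varepsilon))$ pivots reduce the objective error and the constraint violation to $\varepsilon$, relative to their ranges. For $n$ bounded scalar variables with arbitrary continuous convex costs, the bound improves to $O(n\sqrt{m\log(2n/m)}\,\log(n/\varepsilon))$, and the grid can be kept implicit. No smoothness, strong convexity or condition number is involved. Exact arithmetic is assumed, and for blocks of higher dimension only pivots are counted.

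## 1. Introduction

This paper deals with convex programs in the block form

$$\begin{aligned}\text{minimize}\quad &f(x)=\sum_{k=1}^n f_k(x_k)\\ \text{s.t.}\quad &Ax=\sum_{k=1}^n A_kx_k=b,\qquad x_k\in K_k .\end{aligned}\tag{1.1}$$

Each $K_k\subset R^{d_k}$ is a compact convex set with nonempty interior, $d=\sum d_k$, and $A$ is a real $m\times d$ matrix with $m\ge1$. We write $K=\prod K_k$ and denote the optimal value by $z^{**}$. Two cases are treated.

- **Block case.** The sets $K_k$ are arbitrary and $f(x)=c^Tx$.
- **Scalar case.** Each $K_k$ is an interval and each $f_k$ is continuous and convex.

The block case includes Dantzig–Wolfe decomposition with bounded subproblems, as well as bounded semidefinite programs. It also covers continuous convex costs in any dimension, since $K_k$ may be replaced by a truncated epigraph of $f_k$. The scalar case includes nonlinear networks.

[Kamesam and Meyer 82] solve nonlinear networks by a simplex method that generates the segments of a fine grid only when they are needed. They prove that the successive grid solutions converge, but give no bound on the pivots spent in finding them. They close by pointing to pricing and basis preservation as ways to reduce this work. Since accuracy $\varepsilon$ can require a grid of size exponential in $\log(1/\varepsilon)$, even a pivot bound linear in the number of columns would be too weak.

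We give a pricing rule that carries a single basis through all levels of refinement. Its number of pivots is polynomial in the dimension and linear in $\log(1/\varepsilon)$, for networks and equally for general convex blocks.

## 2. Review of Previous Work

Column generation goes back to [Dantzig and Wolfe 60], and [Dantzig 63] proves its convergence for convex programs. [Hochbaum and Shanthikumar 90] solve separable problems through linear programs whose size depends on the subdeterminants of $A$. [Chubanov 16] gives a polynomial algorithm for general matrices. [Dong, et al 22] handle convex blocks with nearly linearly many subgradient queries, and [Chen, et al 22] solve a wide class of convex flow problems in almost linear time. None of these results bounds simplex pivots. Conversely, we claim no improvement on their running times.

Our pricing rule is the parametric, or shadow vertex, rule of [Gass and Saaty 55]. [Borgwardt 87] analyzes it for rotationally symmetric data, and [Spielman and Teng 04] for data perturbed by Gaussian noise. In the latter model [Bach and Huiberts 25] show that the optimal dependence on the noise level $\sigma$ is essentially $\sigma^{-1/2}$. [Bach, et al 25] obtain bounds in terms of scaling and solver tolerances. Polynomial pivoting algorithms are known for explicitly given linear programs [Kelner and Spielman 06] and for linear networks [Orlin 97]. We know of no earlier polynomial pivot bound for a grid chosen without reference to the objective and the constraints, in either case of (1.1).

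Several ideas are borrowed.

- The grid, with its auxiliary costs and its tree representation, is the Gumbel process of [Maddison, et al 14].
- The associated densities are those used for annealing in [Kalai and Vempala 06].
- Counting vertices by combining margins in the weights and in the reduced costs is the method of [Bach and Huiberts 25] and [Bach, et al 25].
- The change of variables in Lemma A.1 is of the kind used by Borgwardt and by Spielman and Teng.
- Inequality (A.9) is a form of the variance bound for volume sampling [Dereziński and Warmuth 17].

## 3. Solution Methodology

In each block, grid points $\xi_q$ arrive at the times $\tau_q$ of a Poisson process of rate one. The points are independent and uniform in $K_k$, and the blocks are independent. Each point receives the *handicap*

$$g_q=\log\tau_q ,$$

so that the $i$th point of a block has handicap about $\log i$. The construction uses only the sets $K_k$.

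Write $k(q)$ for the block of column $q$. For $t\ge0$ consider

$$P(t):\quad\begin{aligned}\min_{\alpha\ge0}\quad&\sum_q\big(t f_{k(q)}(\xi_q)+g_q\big)\alpha_q\\ \text{s.t.}\quad&\sum_q\alpha_qA_{k(q)}\xi_q=b,\qquad\sum_{k(q)=k}\alpha_q=1\quad(k=1,\dots,n).\end{aligned}$$

Feasible weights give a feasible point of (1.1), with $x_k=\sum_{k(q)=k}\alpha_q\xi_q$. Without the handicaps this is the usual grid linearization.

The algorithm follows the optimal basis as $t$ increases. Later points gradually become competitive, which has the effect of refining the grid. The handicaps serve only to select the entering column. Every step is an ordinary improving pivot for the unmodified grid program.

## 4. Parametric Pricing on a Random Grid

In this section we assume:

**(H)** $A$ has rank $m<d$, and $Ax=b$ has a solution in the interior of $K$.

This assumption is removed in Section 5. Let $V>0$ be an upper bound on $\max_Kf-\min_Kf$. The letter $C$ denotes absolute constants.

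Let $\mu$ and $\theta_k$ be the multipliers of the linking and convexity rows. The reduced cost of a column of block $k$ in $P(t)$ is $g_q-\varphi_k(\xi_q)$, where the *threshold* is

$$\varphi_k(\xi)=\theta_k+\mu^TA_k\xi-tf_k(\xi).$$

With $|K_k|$ denoting volume, put

$$s_k=\frac1{|K_k|}\int_{K_k}e^{\varphi_k},\qquad p_k=\frac{e^{\varphi_k}}{s_k|K_k|},\qquad r_k=\max_{K_k}\varphi_k-\varphi_k,\qquad r(x)=\sum_kr_k(x_k).$$

The probability density $p_k$ and the function $r_k\ge0$ depend only on $(t,\mu)$. On the feasible set $r-tf$ is constant, so every feasible $x$ satisfies

$$f(x)-r(x)/t\le z^{**}\le f(x)\qquad(t>0).\tag{4.1}$$

The left side is the Lagrangian lower bound for the multipliers $\mu/t$.

**4.1 Lemma:** The following hold almost surely.

1. For each $T$, finitely many columns suffice to solve $P(t)$ for all $t\le T$, and all other columns have positive reduced cost.
2. Every feasible solution has at least $m+n$ positive weights.
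3. There is no basis and no $t$ for which two nonbasic columns have reduced cost zero.

*Proof:* Let $x^0$ be an interior feasible point. In each block choose finitely many grid points whose convex hull contains a ball about $x_k^0$. Solve $P(t)$, $t\le T$, on any finite subgrid containing them. The affine functions $\theta_k+\mu^TA_k\xi$ are uniformly bounded above on these balls. Their values at the centers add up to the optimal value, which is uniformly bounded below. Hence the thresholds are uniformly bounded. Only finitely many handicaps lie below any bound, and (1) follows.

For (2), fix fewer than $m+n$ columns, with at least one in each block. Condition on the differences of the points within blocks. Feasibility then confines $\sum A_k\xi_k$, formed from one point of each block, to an affine set of dimension less than $m$. This has probability zero because $A$ has rank $m$.

For (3), condition on the points. The event requires a nontrivial linear equation among finitely many handicaps, and these have a joint density. ▲

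**4.2 Algorithm:**

*Step 0:* Choose $T>0$ and take the optimal basis of $P(0)$.

*Step 1:* Let $\bar f_q$ and $\bar g_q$ be the reduced costs for the function values and for the handicaps. Among columns with $\bar f_q<0$, look for the smallest ratio $-\bar g_q/\bar f_q$. If no ratio is at most $T$, stop.

*Step 2:* Bring this column into the basis by the ordinary ratio test, and return to Step 1.

By Lemma 4.1 the pivots are uniquely determined, and each strictly decreases $\sum\alpha_qf_{k(q)}(\xi_q)$. Let $x(t)$ be the point given by the optimal basis of $P(t)$.

**4.3 Theorem:** In the block case, under (H), the expected number of pivots of Algorithm 4.2 is at most

$$C\,d^6\log(2+VT).$$

Moreover, $E[f(x(T))-z^{**}]\le E\,r(x(T))/T\le20d/T$.

*Proof:* Given in the Appendix.

**4.4 Theorem:** In the scalar case, under (H), the expected number of pivots of Algorithm 4.2 is at most

$$C\,n\sqrt{m\log(2n/m)}\;\log(2+VT).$$

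Moreover, $E[f(x(T))-z^{**}]\le E\,r(x(T))/T\le2n/T$.

*Proof:* Given in the Appendix.

The expectations are over the grid alone. The problem data are arbitrary and are not perturbed.

## 5. Computational Aspects

### Starting from an artificial basis

We now assume only that (1.1) is feasible and that $m\le d$. Scale the objective so that its range on $K$ is at most 1. Scale the rows so that $\|Ax-b\|_\infty\le1$ on $K$. Let $0<\varepsilon\le1/2$.

Replace the constraints by $Ax+z=b$, and give each $z_i$ its own block.

- In the scalar case the block is $[-Z,Z]$, with cost $2|z_i|/\varepsilon$.
- In the block case it is the triangle $\{|z_i|\le w_i\le Z\}$, with cost $2w_i/\varepsilon$.

Take $Z=C_0m$ and $T=C_0d/\varepsilon$, where $C_0$ is a sufficiently large absolute constant.

**5.1 Theorem:** With probability at least 9/10, the starting basis of the enlarged problem is obtained by treating each block separately, and Algorithm 4.2 returns $x\in K$ with

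$$f(x)\le z^{**}+\varepsilon,\qquad\|Ax-b\|_1\le\varepsilon .$$

On the same event it makes $O(d^6\log(d/\varepsilon))$ pivots in the block case and $O(n\sqrt{m\log(2n/m)}\,\log(n/\varepsilon))$ pivots in the scalar case.

*Proof:* Consider the lower convex hull of the points $(z,g)$ of one artificial block. The density of $z$ is symmetric, is at most $1/Z$, and gives mass at least $1/8$ to $[Z/2,Z]$. Let $p^y$ be this density multiplied by $e^{yz}$ and normalized. For $Z\ge4$, its mass on $[-1,1]$ is at most $(16/Z)e^{-|y|Z/4}$.

Apply the change of variables in Lemma A.1 to pairs of points, with $y$ the slope of the line through them. The expected number of hull edges with an end in $[-1,1]$ is at most

$$\int dy\iint_{|z|\le1}|z-z'|\,p^y(z)p^y(z')\,dz\,dz'\le 256/Z .$$

So, except with probability 1/40, a single edge spans $[-1,1]$ in every artificial block. Make its two ends basic and let $\mu_i$ be its slope. In each original block take the column minimizing $g_q-\mu^TA_k\xi_q$. This basis is feasible because of the scaling, and it is dual feasible for $P(0)$.

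The enlarged problem satisfies (H), has dimension at most $3d$, and has $V\le1+2mZ/\varepsilon$. By Theorems 4.3 and 4.4 and Markov's inequality, the stated pivot bound and the inequality

$$f(x)+(2/\varepsilon)\|Ax-b\|_1\le z^{**}+\varepsilon$$

each fail with probability at most 1/40. Since $f(x)\ge z^{**}-1$, the conclusions follow. ▲

### Keeping the grid implicit

**5.2 Proposition:** In the scalar case the event in Theorem 5.1 can be chosen so that the following also holds. Each execution of Step 1 needs $O(\log^2(n/\varepsilon))$ function values per variable, and grid points are generated only on demand.

*Proof:* Let $n'=n+m$. Map all intervals onto $[0,1]$ and normalize $\min f_k=0$. The enlarged problem has a feasible point $x^0\in[1/4,3/4]^{n'}$. Put $G=\log(Cn)$. Except with probability 1/120, all handicaps exceed $-G$, and each variable has points of handicap at most $G$ in both $[0,1/8]$ and $[7/8,1]$.

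Take optimal multipliers at any $t\le T$, and put $y_k=\mu^TA_k$. Then $\theta_k+y_kx_k^0+|y_k|/8\le TV+G$. Summing gives $\sum|y_k|\le8n'(TV+2G)$. Thus every threshold has range at most $\Omega-1$, for some $\Omega\ge n$ polynomial in $n/\varepsilon$.

Let $N=C\Omega^2$. Except with probability 1/120, the points with $\tau_q\le N/e$ meet every interval of length $1/(2\Omega)$ in every block. If $\varphi_k$ reached $\log N$, concavity would make it exceed $\log N-1$ on such an interval, contradicting dual feasibility. We may therefore discard all points with $\tau_q>N$.

Insert the remaining points of a variable into a binary search tree, in order of arrival. Except with probability 1/120, all these trees have height $O(\log N)$ [Devroye 86]. They can be generated on demand: the child in an interval $J$ is uniform in $J$, and follows its parent after an exponential time of rate $|J|$.

For a given $t$, binary search finds the grid point $q^*$ maximizing the concave function $\varphi_k$, by comparing each node with its right neighbor in the grid. Suppose $q$ is off the search path. The lowest common ancestor of $q$ and $q^*$ lies between them, so it has at least as large a threshold value as $q$, and it has a smaller handicap. Hence the least reduced cost occurs on the path. Dual feasibility at $t$ can thus be tested with $O(\log N)$ function values.

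For the current basis each comparison is affine in $t$. Following [Megiddo 83], run the search just beyond the unknown value of $t$ at which dual feasibility ends for this variable. Each comparison is resolved by one test at its root. After $O(\log N)$ tests we have a path containing this variable's candidate for Step 1. ▲

In the block case, the number of columns below a fixed threshold is Poisson with mean $s_k$, and their positions have density $p_k$. Generating columns is therefore a sampling problem within a single block. We do not bound its cost here.

## 6. Conclusions

On a random grid, one classical pricing rule carries the simplex method to accuracy $\varepsilon$ in polynomially many pivots. The bound depends neither on the constraint matrix nor on the shape of the blocks. For scalar problems, including nonlinear networks, it is at most $O(n^{3/2}\log(n/\varepsilon))$.

The results do not cover the equally spaced grids or the pricing rule used by Kamesam and Meyer. Nor do they give short paths along the edges of the feasible set of (1.1), since the iterates pass through its relative interior. No attempt has been made to optimize the exponent in Theorem 4.3.

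## Appendix

### The distribution of bases and pivots

The pairs $(\xi_q,g_q)$ of block $k$ form a Poisson process with intensity $e^g\,d\xi\,dg/|K_k|$. We use the Mecke equation [Last and Penrose 17, Theorem 4.4]. It states that the expected sum of a nonnegative function over tuples of distinct points equals the integral, against the product intensity, of its expectation when the tuple is adjoined to the process.

Call a set of columns *feasible* if it supports feasible weights, and let $j_k$ be its number of columns in block $k$. The columns of a pivot are the old basis together with the entering column.

**A.1 Lemma:** Consider the expression

$$\Delta(\xi)\;1\{\text{feasible}\}\;\prod_qp_{k(q)}(\xi_q)\;\prod_ks_k^{j_k-1}e^{-s_k}.\tag{A.1}$$

(a) For fixed $t$, it is the density of the optimal basis in the coordinates $(\xi,\mu,s)$. Here $\sum j_k=m+n$, and $\Delta$ is the absolute determinant of the basis matrix.

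(b) It is also the intensity of pivots in the coordinates $(\xi,\mu,s,t)$. Here $\sum j_k=m+n+1$, and $\Delta$ is the absolute determinant of the columns with the row of function values appended.

In both cases, given the other coordinates, the $s_k$ are independent Gamma$(j_k)$ variables. Given all coordinates, the remaining columns are Poisson above the thresholds.

*Proof:* For fixed points, the equations $g_q=\varphi_{k(q)}(\xi_q)$ are linear in $(\mu,\theta)$ in case (a), and in $(t,\mu,\theta)$ in case (b). Their determinant is $\Delta$. The intensity at such a column is $s_kp_k(\xi_q)$, and $d\theta_k=ds_k/s_k$. The probability that no other column lies below the thresholds is $\prod e^{-s_k}$. The Mecke equation now gives (A.1).

By Lemma 4.1, the sets counted in (b) are exactly the pivots. Their feasible weights form a segment, whose ends are the optimal bases just before and just after $t$. ▲

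### Exponential densities on a convex body

A *test function* is an affine function that is nonnegative and not identically zero on the body in question.

**A.2 Lemma:** Let $p\propto e^{-r}$ be a probability density on a convex body $K\subset R^d$, where $r$ is affine with minimum zero. Let $\psi$ be a test function.

(a) For $\xi\in K$, $\ \psi(\xi)\le(d+1+r(\xi))\,E_p\psi$.

(b) If a density $p^0$ on $K$ has mean $x^0$ and $I=E_{p^0}\log(p^0/p)$, then
$$r(x^0)\le2I+2d,\qquad E_p\psi\le e^{I+1}\psi(x^0).$$

(c) Let $\bar x$ be the mean of $p$, and $\rho(\xi)=\inf_\psi\psi(\xi)/\psi(\bar x)$. Then $E_p\,\rho^{-2/3}\le3d$.

*Proof:* (a) Integrate $\psi p$ over $\xi+a(K-\xi)\subset K$, where $0<a\le1$. This gives

$$E_p\psi\ge a^de^{-(1-a)r(\xi)}\big(aE_p\psi+(1-a)\psi(\xi)\big).$$

Equality holds at $a=1$, and differentiating there proves (a).

(b) Contracting $K$ by one half toward a minimizer of $r$ gives $E_pe^{r/2}\le2^d$. By Jensen's inequality, $E_{p^0}\chi\le I+\log E_pe^\chi$ for every bounded $\chi$. The choice $\chi=r/2$ proves the first claim.

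For the second, assume that $\psi$ is nonconstant and put $\bar\psi=E_p\psi$. The law of $\psi$ is log-concave [Prékopa 73], so $\Lambda(a)=-\log P(\psi>a)$ is convex, with $\Lambda(0)=0$. Also $\Lambda(\bar\psi)\le E_p\Lambda(\psi)=1$. Hence $P(\psi\le a)\le a/\bar\psi$ for all $a\ge0$, and $E_pe^{-\beta\psi}\le1/(\beta\bar\psi)$. Now take $\chi=-\beta\psi$ with $\beta=e^{I+1}/\bar\psi$.

(c) We have $\rho\ge a$ on $a\bar x+(1-a)K$. This set has probability $(1-a)^dE_pe^{a(r-r(\bar x))}\ge(1-a)^d$. Thus $P(\rho<a)\le da$, and integration gives $E_p\rho^{-2/3}\le3d^{2/3}$. ▲

### Proof of Theorem 4.3

Translate the blocks so that the origin is optimal. Then $b=0$, and every feasible $x$ satisfies $0\le t\,c^Tx\le r(x)$. Put $M=m+2$ and $\delta=1/(2d)$. At a pivot, $j_k\le M$ and $\sum j_k\le2d$.

For given $(t,\mu)$ define

$$\sigma(x)=\max_k\sup_\psi\frac{E_{p_k}\psi}{\psi(x_k)}\ge1,\qquad H=\inf_{x\text{ feasible}}\sigma(x)\,(d+r(x))^2,\qquad\gamma=\frac1{40M^3H}.$$

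The infimum is finite by (H). Call a pivot *regular* if

1. its columns support feasible weights that are all at least $\gamma$;
2. every other column has reduced cost at least $\delta$;
3. $\sum s_k\le4d$.

We show that a constant fraction of the pivots are regular in expectation, and then count the regular ones.

**Step 1. Regular pivots are frequent.** Fix $t$, $\mu$ and the $j_k$. If the factor of (A.1) that involves $\xi$ has positive mass, normalize it to a probability measure. Choose a feasible $\hat x$ with $\sigma Q^2\le2H$, where $\sigma=\sigma(\hat x)$ and $Q=d+r(\hat x)$. Put

$$R=\sum_qr_{k(q)}(\xi_q),\qquad\hat R=\sum_kj_kr_k(\hat x_k)\le Mr(\hat x),\qquad N_1=\sum_kj_kd_k+m+1\le2Md.$$

The determinant $\Delta$ depends only on differences of points within blocks, and is homogeneous of degree $m+1$ in them.

Contracting every point toward its $\hat x_k$, with ratio $a<1$, preserves feasibility. Therefore $1\ge a^{N_1}E\,e^{(1-a)(R-\hat R)}$. Letting $a\to1$ gives $ER\le\hat R+N_1\le2MQ$. So at least half of the measure has $R\le4MQ$.

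For such a tuple let $\bar\xi_k$ be the average of its points in block $k$, and set

$$\kappa=\frac1{5MQ\sigma},\quad\eta=\frac1{4MQ},\quad W_k=\hat x_k-\kappa(\bar\xi_k-\hat x_k),\quad\xi_q'=(1-\eta)\xi_q+\eta W_{k(q)}.$$

By Lemma A.2(a), every test function satisfies $\psi(\bar\xi_k)\le5MQ\sigma\,\psi(\hat x_k)$, and hence $\psi(W_k)\ge0$. Thus $W_k\in K_k$. Also $r_k(W_k)\le2r_k(\hat x_k)$, so $R$ increases by at most $2\eta\hat R\le1/2$.

The map $\xi\mapsto\xi'$ is affine, with eigenvalues $1-\eta$ and $1-\eta-\eta\kappa$. It multiplies $\Delta$ by $(1-\eta)^{m+1}$. The product of this factor and the Jacobian is at least $(1-2\eta)^{N_1}\ge e^{-2}$.

Let $\alpha$ be feasible weights for $\xi$, representing a point $x$. Put $\beta=\eta\kappa/(1-\eta)$ and $\alpha_q'=(1-\beta)\alpha_q+\beta/j_{k(q)}$. On the points $\xi'$, these weights represent

$$(1-\eta-\eta\kappa)\,x+\eta(1+\kappa)\,\hat x ,$$

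which is feasible. Each new weight is at least $\eta\kappa/M\ge\gamma$. Hence condition 1 has probability at least $e^{-5/2}/2$.

Independently of the points, $S=\sum s_k$ is Gamma$(m+n+1)$. Condition 2 has probability $E\,e^{-(e^\delta-1)S}=e^{-\delta(m+n+1)}\ge e^{-1}$. Given condition 2, $e^\delta S$ is again Gamma$(m+n+1)$, so condition 3 has probability at least 1/2. Integrating, we obtain for every interval of $t$

$$E\,\#\{\text{pivots}\}\le C\;E\,\#\{\text{regular pivots}\}.\tag{A.2}$$

**Step 2. A comparison identity.** Let $\alpha$ be optimal for $P(t)$, with point $x$ and densities $p_k$. Let $p_k^0$ be the density belonging to another pair $(t^0,\mu^0)$, chosen independently of the grid of block $k$, and let $x_k^0$ be its mean. Put

$$\zeta_q=g_q-\log\big(|K_k|\,p_k^0(\xi_q)\big).$$

The pairs $(\xi_q,\zeta_q)$ of this block are Poisson with intensity $p_k^0(\xi)e^\zeta\,d\xi\,d\zeta$.

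The function $\log(p_k/p_k^0)$ is affine, with linear part

$$L_k(\xi)=(\mu-\mu^0)^TA_k\xi-(t-t^0)c_k^T\xi .$$

Its value at $x_k^0$ is $-I_k$, where $I_k=E_{p_k^0}\log(p_k^0/p_k)\ge0$. Its value at a column of positive weight is $\zeta_q-\log s_k$. Therefore

$$I_k=\log s_k-\sum_{k(q)=k}\alpha_q\zeta_q+L_k(x_k-x_k^0).\tag{A.3}$$

**Step 3. A bound on $r(x)$.** Divide the $t$-axis into the windows $(0,1/V]$ and $(\tau,2\tau]$, where $\tau=2^i/V$ and $i\ge0$. Fix a window. Put $t^0=0$ for the first window and $t^0=\tau/2$ otherwise.

Choose $\mu^0$ to minimize

$$\sum_k\log\int_{K_k}\exp(\mu^TA_k\xi-t^0c_k^T\xi)\,d\xi .\tag{A.4}$$

A minimizer exists because $0$ is interior to $AK$. Stationarity gives $Ax^0=0$. Lemma A.2(b) with $I=0$ gives $t^0c^Tx^0\le2d$. Throughout the window we then have $t-t^0\ge t/2$ and $(t-t^0)c^Tx^0\le6d$. In the first window the latter follows from $c^Tx^0\le V$.

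Let $D=-\sum_k\min_{k(q)=k}\zeta_q$. The exponentials of these minima are independent standard exponential variables. Hence $ED\le n$ and $Ee^{D/2}=\Gamma(1/2)^n\le2^n$. Summing (A.3) over $k$ gives

$$\sum_kI_k+\tfrac12\,t\,c^Tx\le\sum_ks_k+D+6d.$$

Now $r(x)\le r(x^0)+t\,c^Tx$. Applying Lemma A.2(b) in each block, we find

$$r(x)\le2\sum_ks_k+2D+14d.\tag{A.5}$$

At a fixed $t$, $E\sum s_k=m+n$ by Lemma A.1(a). Thus $E\,r(x(t))\le20d$, which proves the error bound.

Put $G=22d+2D^+$, where $D^+=\max(D,0)$, and let $\ell$ be the length of the window. At a regular pivot in the window,

$$r(x)\le G,\qquad\ell\,c^Tx\le G.\tag{A.6}$$

**Step 4. A bound on $\sigma(x)$.** Cut the window into $36d$ equal parts. Fix one part and one block $k$. We use a new comparison pair, in which $t^0$ is the right end of this part.

In (A.4), replace the term of each block $j\ne k$ by

$$\max_{k(q)=j}\big(\mu^TA_j\xi_q-t^0c_j^T\xi_q-g_q\big).$$

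The grids are dense, so the resulting convex function still tends to infinity with $\|\mu\|$. Let $\mu^0$ be its minimizer of least norm. This is independent of the grid of block $k$. Stationarity gives a feasible $x^0$ in which $x_k^0$ is the mean of $p_k^0$, and each other $x_j^0$ is a convex combination of maximizing points.

Consider a regular pivot in this part. For $j\ne k$, the point $x_j$ is a convex combination of points that are maximizing for $(t,\mu)$. Adding the two optimality inequalities gives $L_j(x_j-x_j^0)\ge0$. Therefore

$$L_k(x_k-x_k^0)\le\sum_jL_j(x_j-x_j^0)=(t^0-t)\,c^T(x-x^0)\le\frac G{36d}.$$

Let $\rho$ be the function of Lemma A.2(c) for $p_k^0$. By the arithmetic-geometric mean inequality and Lemma A.2(b), every test function satisfies

$$\psi(x_k)\ge\psi(x_k^0)\prod_q\rho(\xi_q)^{\alpha_q}\ge e^{-I_k-1}\,E_{p_k}\psi\,\prod_q\rho(\xi_q)^{\alpha_q},$$

with products over block $k$. Put $Y=\sup_{k(q)=k}e^{-\zeta_q}\rho(\xi_q)^{-2/3}$. Using $I_k\ge0$ and (A.3), we get

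$$\Big(\frac{E_{p_k}\psi}{\psi(x_k)}\Big)^{2/3}\le e^{I_k+1}\prod_q\rho(\xi_q)^{-2\alpha_q/3}\le4d\,Y\,e^{1+G/(36d)} .$$

Given the other grids, the expected number of columns with $e^{-\zeta_q}\rho(\xi_q)^{-2/3}>y$ is $E_{p_k^0}\rho^{-2/3}/y\le3d_k/y$. Let $Y^*$ be the maximum of $Y$ over all parts and all blocks. Then $P(Y^*>y)\le108d^2/y$, and every regular pivot in the window satisfies

$$\sigma(x)^{1/2}\le C\,(dY^*)^{3/4}e^{D^+/(24d)}.\tag{A.7}$$

**Step 5. Counting.** At each regular pivot choose the weights in condition 1. Let two such pivots occur at $t<t'$, with points $x$ and $x'$. Some column of the first is not a column of the second. The first solution is therefore at least $\gamma\delta$ above the optimum of $P(t')$, where $\gamma$ belongs to the first pivot. The second solution is no better than the first in $P(t)$. Adding these inequalities gives

$$(t'-t)(c^Tx-c^Tx')\ge\gamma\delta .$$

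Take square roots and sum over consecutive regular pivots in the window. By Cauchy–Schwarz and (A.6), their number is at most $1+(G/(\gamma_{\min}\delta))^{1/2}$. Since $H\le\sigma(x)(d+G)^2$, inequality (A.7) bounds this number by

$$1+C\,m^{3/2}d^2\,(dY^*)^{3/4}\,e^{D^+/(12d)} .$$

We have $E(Y^*)^{9/10}\le Cd^{9/5}$ and $Ee^{D^+/(2d)}\le3$. Hölder's inequality with exponents $6/5$ and $6$ bounds the expectation by $Cm^{3/2}d^{17/4}\le Cd^6$. Finally, $(0,T]$ meets $O(\log(2+VT))$ windows, and (A.2) completes the proof. ▲

### Proof of Theorem 4.4

The notation of Steps 1–5 above is no longer in force. Fix $t>0$, and write $a_k$ for the columns of $A$.

**Step 1. The optimal basis.** A basis has two points $\xi_i^-<x_i<\xi_i^+$ for each $i$ in a set $B$ of $m$ variables. Every other variable has the single point $x_j$. Its determinant is $\Delta=|\det A_B|\prod_B(\xi_i^+-\xi_i^-)$.

On $\{Ax=b\}$, the measure $d\tilde x=\prod_{j\notin B}dx_j/|\det A_B|$ does not depend on the choice of nonsingular $A_B$. Put

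$$h_k=\iint_{\xi<x_k<\xi'}(\xi'-\xi)p_k(\xi)p_k(\xi')\,d\xi\,d\xi',\qquad w_k=\frac{h_k}{p_k(x_k)},\qquad u_k=\int_{\xi<x_k}p_k ,$$

and let $W=\operatorname{diag}(w_k)$. By Lemma A.1(a) and the Cauchy–Binet formula, $(x,\mu)$ has density

$$\det(AWA^T)\prod_kp_k(x_k)\tag{A.8}$$

with respect to $d\tilde x\,d\mu$.

Given $(x,\mu)$, the set $B$ has probability proportional to $(\det A_B)^2\prod_Bw_i$. The segments $[\xi_i^-,\xi_i^+]$ are independent, with densities proportional to the integrand of $h_i$. We may therefore draw such a segment for every $k$, independently of $B$.

The $u_k$ are independent and uniform on $(0,1)$. To see this, put $y_k=a_k^T\mu$. Then $\partial u_k/\partial x_k=p_k(x_k)>0$ and $\partial u_k/\partial y_k=-h_k<0$. Suppose that two pairs $(x,\mu)$ and $(x',\mu')$ give the same $u$. Then $x_k-x_k'$ and $y_k-y_k'$ have the same sign for each $k$. Their products sum to zero, so the pairs coincide.

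By a Schur complement, the Jacobian of $(x,\mu)\mapsto(u,Ax)$ is (A.8). Hence $u$ has density 1 on its range in the unit cube. Its total probability is 1, so it is uniform.

**Step 2. A variance bound.** For a fixed $v\in R^n$, let $\nu$ solve $A_B^T\nu=v_B$. Put $\ell_j=w_ja_j^T(AWA^T)^{-1}a_j$, so that $0\le\ell_j\le1$ and $\sum\ell_j=m$. Then

$$E_B(a_j^T\nu)^2\le\frac{\ell_j}{w_j}\sum_kw_kv_k^2 .\tag{A.9}$$

Indeed, after scaling the columns and transforming the rows we may assume that $W=I$, that $AA^T=I$, and that $a_j$ is a multiple of the first unit vector. Let $A'$ be $A$ with its first row replaced by $v^T$. Cramer's rule, Cauchy–Binet and Hadamard's inequality give

$$E_B\,\nu_1^2\le\sum_B(\det A_B')^2=\det(A'A'^T)\le\|v\|^2 .$$

**Step 3. Estimates in one variable.** We drop the index $k$. Let $\lambda=1/\max p$. For a point $\xi$ of quantile $a$ under $p$, write $\bar a=\min(a,1-a)$.

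As a function of $a$, the density is concave, since its derivative is the decreasing function $(\log p)'$. Thus $\bar a\le\lambda p(\xi)\le1$. In particular,

$$E\,r(x)\le\sum_kE\log(1/\bar u_k)\le2n,$$

which proves the error bound. It also follows that points $\xi<\xi'$ of quantiles $a<a'$ satisfy

$$\lambda(a'-a)\le\xi'-\xi\le\lambda\log\frac1{a(1-a')}\le8\lambda\,(a(1-a'))^{-1/8}.$$

The first inequality gives $h\ge\lambda u(1-u)/2\ge\lambda\bar u/4$.

Put $\omega=\min(V,1/t)$. The reduced costs $\bar f_q$ are unchanged if every $f_k$ is replaced by $r_k/t$, or if every $f_k$ is replaced by $f_k-\min f_k$. Use the first replacement if $tV\ge1$ and the second otherwise. The resulting cost $\tilde f$ satisfies

$$0\le\tilde f(\xi)\le8\omega\,\bar a^{-1/8}.$$

Let $v$ be the secant slope of $\tilde f$ on the random segment, and let $o$ be its range there. If the ends have quantiles $a<u<a'$, then $o\le8\omega(a(1-a'))^{-1/8}$. Hence

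$$E\,o\le\frac{64\omega\lambda}h\iint\frac{da\,da'}{(a(1-a'))^{1/4}}\le C\omega\,\bar u^{-1/4},\tag{A.10}$$

$$w\,Ev^2\le\frac{64\omega^2}{\bar u}\iint\frac{da\,da'}{(a(1-a'))^{1/4}(a'-a)}\le C\omega^2\,\bar u^{-1/2}.\tag{A.11}$$

For the last inequality assume by symmetry that $u\le1/2$, and use $a'-a\ge(u-a)^{1/4}(a'-u)^{3/4}$. The double integral then factors into two beta integrals and is at most $Cu^{1/2}$.

If $\xi^*$ is a mode of $p$, log-concavity gives $|\xi-\xi^*|\sqrt{p(\xi)p(\xi^*)}\le1$. Thus $|\xi-\xi^*|\le\lambda(\lambda p(\xi))^{-1/2}\le\lambda\bar a^{-1/2}$. It follows that

$$J:=\int|\xi-x|\,p(\xi)\,d\xi\le4\lambda(\lambda p(x))^{-1/2},\qquad J^2/w\le64/\bar u .\tag{A.12}$$

**Step 4. The rate of pivots.** The determinant of a pivot is that of its old basis multiplied by $|\bar f_q|$. Comparing the two parts of Lemma A.1, the expected number of pivots per unit of $t$ is

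$$E\sum_ks_k\int\big(-\bar f_k(\xi)\big)^+p_k(\xi)\,d\xi ,$$

where $\bar f_k(\xi)$ is the reduced function value of a column at $\xi$. Given the other coordinates, $Es_k\le2$.

Let $\nu$ solve $A_B^T\nu=v_B$ for the secant slopes $v$.

- For $k\in B$, the function $-\bar f_k$ is the secant minus $\tilde f_k$. By convexity it is nonpositive outside the segment, and inside it is at most $o_k$.
- For $k\notin B$, we have $-\bar f_k(\xi)\le\tilde f_k(x_k)+|\xi-x_k|\,|a_k^T\nu|$.

Put $S=\sum_k\bar u_k^{-1/2}$. By (A.9)–(A.12), the rate given $(x,\mu)$ is at most

$$C\omega\Big(\sum_k\bar u_k^{-1/4}+S^{1/2}\sum_j(\ell_j/\bar u_j)^{1/2}\Big).$$

The $\bar u_k$ are independent and uniform on $(0,1/2)$. So the first sum and $S$ both have expectation $O(n)$. Split the last sum according to whether $\bar u_j\ge m/n$.

For the indices with $\bar u_j\ge m/n$, use $\sum\ell_j=m$ and apply Cauchy–Schwarz twice. Their expected contribution is at most

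$$\Big(m\cdot ES\cdot E\sum_j\bar u_j^{-1}1\{\bar u_j\ge m/n\}\Big)^{1/2}\le Cn\sqrt{m\log(2n/m)} .$$

For the other indices, use $\ell_j\le1$ and $S^{1/2}\le\bar u_j^{-1/4}+(\sum_{k\ne j}\bar u_k^{-1/2})^{1/2}$. By independence each contributes at most $C(1+\sqrt{m/n}\,\sqrt n)$.

The rate is therefore at most $C\omega n\sqrt{m\log(2n/m)}$. Since $\int_0^T\omega\,dt\le C\log(2+VT)$, the theorem follows. ▲
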